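# The Price of Determinism in Compression for Lossless Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentations tell a compressor what it may forget. When an augmentation $A$ comes from an equivalence relation, a deterministic encoder of rate $\mathrm I[X;A(X)]$ predicts every label as well as $A(X)$ does. Yet masking and additive noise come from no such relation. For inputs with many i.i.d. coordinates and any coordinatewise augmentation, we determine the exact rate at which a deterministic encoder can match the augmented input on all tasks, up to a given log loss. Under masking or Gaussian noise, matching it without loss requires the full entropy of the input. A bounded number of random bits, independent of the dimension, brings the rate back to $\mathrm I[X;A(X)]$ with arbitrarily small loss per coordinate.

## 1 Introduction

Data is often stored before anyone knows what will be predicted from it. Dubois, Bloem-Reddy, Ullrich and Maddison [1] proposed to describe these unknown tasks through an augmentation $A$, and to keep only what survives it. They showed that the rate needed for an excess log loss of $\delta$ is $\mathrm I[X;A(X)]-\delta$. They also noted that a deterministic encoder is optimal at $\delta=0$. This matters because practical compressors usually round and entropy code a deterministic representation.

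Both results assume that $A$ resamples the input within an equivalence class. Common augmentations do not. Suppose that we mask each of $n$ fair bits with probability one half. The masked input carries $n/2$ bits of information, but no nontrivial task is exactly invariant. Can we store $n/2$ bits and still predict every label as well as from the masked input?

We show that the answer depends on whether the encoder can toss a few coins (Table 1). The error made by a deterministic encoder is a function of the input, and so is itself a possible label. The stored representation is of no use for such a label, while the augmented input is.

*Table 1: Worst-case log loss in excess of the half-masked input, in bits per coordinate as $n\to\infty$. The last column is the limit as the number of random bits grows, however slowly.*

| Stored bits per coordinate | Best deterministic encoder | With a few random bits |
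|---|---|---|
| $R\le 0.20$ | $0.5-R$ | $0.5-R$ |
| $0.5$ | at least $0.098$ | $0$ |
| $1-\varepsilon$, for small $\varepsilon$ | about $0.42\,\varepsilon^2$ | $0$ |

Our contributions are:

- We give a single-letter formula for the best deterministic encoder, at every rate and for every coordinatewise augmentation.
- We show that a constant number of private random bits recovers the formula of [1] to any accuracy.
- We solve our formula for Gaussian noise, for masking, and for all finite augmentations of a bit.

## 2 Rate-invariance theory background

Logarithms are natural unless we speak of bits. The Bayes risk of predicting a label $Y$ from $Z$ under log loss is $\mathrm R[Y|Z]=\mathrm H[Y|Z]$.

Given an equivalence relation on inputs, a *maximal invariant* $M$ is a function whose level sets are the equivalence classes. A task is *invariant* if $p(Y|x)$ depends only on $M(x)$. For discrete $M(X)$ of finite entropy, [1] shows that the largest excess risk $\mathrm R[Y|Z]-\mathrm R[Y|X]$ over invariant tasks is $\mathrm H[M(X)|Z]$. The least rate that keeps it below $\delta$ is $(\mathrm H[M(X)]-\delta)^+$.

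Augmentations enter through the assumption
$$M(A(X))=M(X)\qquad\text{and}\qquad A(X)\perp X\mid M(X).\tag{1}$$
Under (1) we have $\mathrm H[M(X)]=\mathrm I[X;A(X)]$, and the encoder $Z=M(X)$ is optimal for $\delta=0$.

## 3 Minimal bit-rate for arbitrary augmentations

We proceed in three steps: (i) extend the distortion beyond assumption (1); (ii) find the optimal trade-off for deterministic encoders; (iii) compare it with that of randomized encoders. Proofs are in Appendices A–C.

### 3.1 A distortion for arbitrary augmentations

A single input $X^n$ consists of $n$ i.i.d. copies of $X$, such as pixels or tokens. The augmentation acts independently on each coordinate and returns $V^n$, where $V=A(X)$. All spaces are standard Borel, and we assume only that
$$I_A:=\mathrm I[X;V]<\infty .$$
A *task* is any finite-valued label $Y$ drawn from a conditional distribution $p(Y|X^n)$. The randomness of the augmentation, and that of the encoder if it has any, is independent of $(X^n,Y)$.

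**Definition 1.** The *augmentation distortion* of a representation $Z$ of $X^n$ is
$$\mathrm D_A[Z]:=\sup_Y\ \big(\mathrm R[Y|Z]-\mathrm R[Y|V^n]\big)=\sup_Y\ \big(\mathrm I[Y;V^n]-\mathrm I[Y;Z]\big).$$

Thus $\mathrm D_A[Z]\le\delta$ means that, for every $\varepsilon$, a task that loses $\varepsilon$ under augmentation loses at most $\varepsilon+\delta$ under compression. This protects approximately invariant tasks as well as invariant ones, and it extends the distortion of [1].

**Proposition 1.** *If (1) holds for the whole input $X$ and $\mathrm H[M(X)]<\infty$, then $\mathrm D_A[Z]=\mathrm H[M(X)|Z]$.*

### 3.2 Deterministic encoders

Rate-distortion theory describes a good code by a noisy version $U$ of one coordinate. For a deterministic code, the apparent noise in $U$ is a function of the other coordinates. A task can therefore depend on it.

**Definition 2.** For $U$ jointly distributed with $X$, let
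$$\Delta(U):=\sup_{p(Y|X,U)}\big(\mathrm I[Y;V]-\mathrm I[Y;U]\big),\qquad \delta^*(R):=\inf_{U:\ \mathrm I[X;U]\le R}\Delta(U).$$
Here $Y$ is finite-valued, and $V$ is drawn from $X$ independently of $(U,Y)$.

The usual requirement $Y\perp U\mid X$ is absent. Our main theorem says that dropping it accounts exactly for the cost of determinism.

**Theorem 2 (Deterministic encoders).** *Let $R\ge0$.*

1. *For every $n$, every function $f$ with $\mathrm H[f(X^n)]\le nR$ has $\mathrm D_A[f(X^n)]\ge n\delta^*(R)$.*
2. *There are functions $f_n$ taking at most $e^{nR}$ values with $\mathrm D_A[f_n(X^n)]\le n\delta^*(R)+o(n)$.*

The lower bound builds a task one coordinate at a time. The upper bound does not follow from Shannon's theorem, because the task is chosen after the codebook and may depend on all of it. We show that the posteriors of all tasks can be covered by a fixed family of sets, which we call *containers*. There are just few enough containers of each size for a union bound over a random codebook.

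To read off the rate for lossless prediction, let $S$ be the conditional law of $A(X)$ given $X$. It is a maximal invariant for the relation "$A(x)$ and $A(x')$ have the same law". We set $\mathrm H[S]=\infty$ if $S$ is not discrete.

**Corollary 3 (Lossless prediction).** *We have $\inf\{R:\delta^*(R)=0\}=\mathrm H[S]$. This equals $I_A$ if and only if $S$ is almost surely a function of $A(X)$.*

The last condition is assumption (1) in all but name: some statistic determines the law of the augmented input and can be read back from it. So that assumption is necessary for a deterministic encoder to reach the rate $I_A$. Under masking or Gaussian noise, $S$ determines $X$, and nothing can be discarded.

### 3.3 Encoders with a few random bits

Now let the encoder draw a seed $J$ uniformly from $\{1,\dots,k\}$, once per input. The predictor does not need to know $J$.

**Theorem 4 (Randomized encoders).** *Let $R\ge0$. Every representation with $\mathrm I[X^n;Z]\le nR$ has $\mathrm D_A[Z]\ge n(I_A-R)^+$. Conversely, for every $\eta>0$ there is a $k$ such that, for all large $n$, some $Z=f_n(X^n,J)$ takes at most $e^{nR}$ values and satisfies*
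$$\mathrm D_A[Z]\le n\big((I_A-R)^++\eta\big).$$

The formula of [1] therefore survives without assumption (1), provided that the encoder is randomized. The augmentation itself may use a number of random bits proportional to $n$, while the encoder uses $\log_2k$ in total.

## 4 Exact curves for common augmentations

We now evaluate $\delta^*$, with proofs in Appendix D. Two bounds always hold:
$$(I_A-R)^+\ \le\ \delta^*(R)\ \le\ \inf_{\mathrm I[X;U]\le R}\mathrm I[X;V|U].\tag{2}$$
The right side is the information bottleneck (IB) [2] with the augmented input as its target.

**What happens under Gaussian noise?** The upper bound in (2) is tight, and no finite rate gives lossless prediction.

**Proposition 5.** *If $X\sim\mathcal N(0,1)$ and $A$ adds independent $\mathcal N(0,1/\gamma)$ noise, then $\delta^*(R)=\frac12\log(1+\gamma e^{-2R})$.*

**What happens under masking or bit flips?** The optimal $U$ comes from extreme value theory. Let $X$ and $V$ be finite-valued, with fully supported laws $P_X$ and $P_V$. Write $\nu W$ for the law of $A(X)$ when $X\sim\nu$. For positive vectors $a,b$ indexed by the alphabet $\mathcal X$, and for $0<s<1$, define
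$$\Psi(a):=\max_\nu\ \exp\Big(\sum_x\nu_x\log a_x-\mathrm{KL}(\nu W\|P_V)\Big),$$
$$\Lambda(s):=s\mathrm H[X]+\log\Gamma(1-s)+\sup_b\big(\mathbb E\log b_X-\log\mathbb E\,\Psi(b\xi)\big).$$
Here $\xi_x=E_x^{-s}$ for independent standard exponentials $E_x$, and products of vectors are coordinatewise.

**Theorem 6.** *For finite $X$ and $V$,*
$$\delta^*(R)\ \ge\ \sup_{0<s<1}\big(\Lambda(s)-sR\big).$$
*Equality holds for every $R$ if $X$ is binary. It also holds if $A$ is masking, meaning that $A$ keeps $X$ with probability $\kappa\in(0,1)$ and otherwise returns a blank.*

**Is determinism always costly?** No. Under masking it is free up to a critical rate.

**Corollary 7.** *Let $X$ be uniform on $d\ge2$ symbols and let $A$ be masking. Then*
$$\Lambda(s)=s\log d+\log\Gamma(1-s)-\log\mathbb E\Big[\Big(\tfrac1d\sum_xE_x^{-s/\kappa}\Big)^{\kappa}\Big].$$

1. *There is an $R_c>0$ such that $\delta^*(R)=I_A-R$ if and only if $R\le R_c$. For $d=2$ and $\kappa=\frac12$, we have $R_c=\log4-\sqrt2\log(1+\sqrt2)$ and $\Lambda(\frac12)=\log(4/\pi)$.*
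2. *With $\tau=(1-1/d)(1/\kappa-1)$, as $\varepsilon\downarrow0$,*
$$\delta^*(\log d-\varepsilon)=\frac{3\varepsilon^2}{\pi^2\tau}+O(\varepsilon^3).$$

These values give Table 1. The IB bound for masking is $\kappa(\log d-R)$, which is loose near both ends of the curve.

## 5 Related work

**Compression for many tasks.** Our setting extends [1]. Van Rooyen and Williamson [3] study features that serve all tasks, using Le Cam's deficiency. Furutanpey and Bunte [4] give rates for finite families of per-sample tasks. To our knowledge, the deterministic rate against all tasks was not known outside assumption (1).

**Stochastic encoders.** Theis and Agustsson [5] show that randomization can help under a perceptual constraint. Bansal, Poudel and Scott [6] prove a strict advantage for one fixed target under a mutual information budget. They note that it disappears when the number of codewords is fixed, and that deterministic block codes can attain the optimum. Our gap occurs for a fixed number of codewords, grows linearly with the dimension, and is determined exactly.

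**Channel comparison and simulation.** The condition $\mathrm D_A[Z]=0$ says that $Z$ is *less noisy* than $V^n$ in the sense of Körner and Marton [7]. One could aim for it by simulating the augmentation from $Z$. Cuff [8] shows that simulation costs $I_A$ given enough shared randomness, and Wyner's common information given none. Theorem 4 reaches $I_A$ for our weaker requirement with a bounded private seed.

**Techniques.** The quantity $\Delta(U)$ has the form of a secrecy rate, and we tensorize it with the identity of Csiszár and Körner [9]. Our containers adapt Feinstein's maximal code argument and the image-size method [10]. The task behind Corollary 3 is a perturbation of the kind used for perfect privacy [11]. The curve in Proposition 5 is the Gaussian IB curve [12], and our matching lower bound borrows Rioul's transport proof of the entropy power inequality [13]. Theorem 6 uses exponential races, as in [14], and the representation of norms by max-stable laws [15].

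## 6 Discussion and Outlook

Outside equivalence relations, the rate for lossless prediction splits in two. It is $\mathrm I[X;A(X)]$ for encoders with a little randomness, and $\mathrm H[S]$ for encoders with none.

Several caveats apply. First, our coding theorems concern log loss and i.i.d. coordinates, and the encoders are not efficient. Second, the tasks that defeat a deterministic encoder are built from that encoder. They rule out a guarantee over all tasks, but do not predict failure on a given benchmark. Third, we do not determine the exact trade-off for a fixed seed size $k\ge2$.

The results nevertheless suggest a design rule. A compressor that promises to be as useful as an augmented input should keep some randomness at test time.

## References

[1] Y. Dubois, B. Bloem-Reddy, K. Ullrich, C. J. Maddison. Lossy compression for lossless prediction. NeurIPS, 2021.

[2] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

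[3] B. van Rooyen, R. C. Williamson. Le Cam meets LeCun: deficiency and generic feature learning. arXiv:1402.4884.

[4] A. Furutanpey, K. Bunte. On task scope and information retention in source coding. arXiv:2609.37575.

[5] L. Theis, E. Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270.

[6] V. Bansal, P. S. Poudel, J. G. Scott. Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

[7] J. Körner, K. Marton. Comparison of two noisy channels. *Topics in Information Theory*, 1977.

[8] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[9] I. Csiszár, J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

[10] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.

[11] F. P. Calmon, A. Makhdoumi, M. Médard. Fundamental limits of perfect privacy. ISIT, 2015.

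[12] G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

[13] O. Rioul. Yet another proof of the entropy power inequality. *IEEE Trans. Inf. Theory*, 2017.

[14] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

[15] I. Molchanov. Convex geometry of max-stable distributions. *Extremes*, 2008.

# Appendix

## A Preliminaries

### A.1 Notation and standard facts

We write $W_x$ for the law of $A(x)$. Bold letters denote $n$-tuples, and $W_{\mathbf x}=\prod_iW_{x_i}$. Besides the inequalities of Fano and Pinsker and Sion's minimax theorem, we use three standard facts.

- Mutual information is the supremum of its values over finite quantizations of either variable. It is lower semicontinuous under convergence in law.
- *Donsker–Varadhan:* $\mathbb E_\mu g-\mathrm{KL}(\mu\|P)\le\log\mathbb E_Pe^g$.
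- *McDiarmid:* suppose a function of $n$ independent variables changes by at most $\ell$ when one variable changes. Then each of its two tails at distance $z$ from the mean has probability at most $e^{-2z^2/(n\ell^2)}$.

### A.2 Basic properties

**Lemma 8.** *We have $(I_A-\mathrm I[X;U])^+\le\Delta(U)\le\mathrm I[X;V|U]$. Hence (2) holds and $\delta^*(0)=I_A$. The function $\delta^*$ is nonincreasing and convex.*

*Proof.* For the lower bound, take $Y$ constant or a fine quantization of $X$. For the upper bound,
$$\mathrm I[Y;V]-\mathrm I[Y;U]\le\mathrm I[Y;V|U]\le\mathrm I[X;V|U].$$
For convexity, let $U=(Q,U_Q)$, where the finite selector $Q$ is independent of $X$. Then $\mathrm I[X;U]$ is the average of the $\mathrm I[X;U_q]$. Every $Y$ satisfies $\mathrm I[Y;V]\le\mathrm I[Y;V|Q]$ and $\mathrm I[Y;U]\ge\mathrm I[Y;U_Q|Q]$. So $\Delta(U)$ is at most the average of the $\Delta(U_q)$. ∎

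If $V_1$ is obtained from $V$ through a further channel, applied independently to each coordinate, then
$$0\le\mathrm I[Y;V^n]-\mathrm I[Y;V_1^n]=\mathrm I[Y;V^n|V_1^n]\le\mathrm I[X^n;V^n|V_1^n]=n\big(I_A-\mathrm I[X;V_1]\big).\tag{3}$$

**Lemma 9 (Finite alphabets suffice).** *Let $\eta>0$.*

1. *If $\mathrm I[X;U]<\infty$, there is a finite-valued $U'$ with $\mathrm I[X;U']\le\mathrm I[X;U]$ and $\Delta(U')\le\Delta(U)+\eta$, such that $p(u'|x)$ is bounded below by a positive constant.*
2. *There are a finite-valued function $X'$ of $X$ and a finite-valued augmentation $V'=A'(X')$, with positive transition probabilities, such that:*
   - *$|I_{A'}-I_A|\le\eta$;*
   - *$\Delta'(U)\le\Delta(U)+\eta$ for all $U$, where $\Delta'$ refers to $(X',V')$;*
   - *$\mathrm D_A[Z]\le\mathrm D_{A'}[Z]+n\eta$ for every encoder that reads only $X'^n$.*

*Proof.* (1) Quantize $U$ finely, then replace the result by a uniform symbol with small probability. This gives $U'$ with $\mathrm I[X;U|U']=\mathrm I[X;U]-\mathrm I[X;U']\le\eta$. Any $Y$ drawn from $(X,U')$ is admissible in $\Delta(U)$, and
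$$\mathrm I[Y;U]-\mathrm I[Y;U']\le\mathrm I[Y;U|U']\le\mathrm I[X;U|U']\le\eta.$$

(2) Treat $V$ in the same way to get $V_1$ with $\mathrm I[X;V_1]\ge I_A-\eta/2$. Partition $\mathcal X$ into finitely many cells, on each of which $p(V_1|x)$ varies by at most $\varepsilon$ in total variation. Ignore null cells. Let $X'$ be the cell of $X$, and draw $V'$ from $p(V_1|x)$ at a fixed point of that cell.

Given $X$, we can couple $V_1$ and $V'$ to differ with probability at most $\varepsilon$. For small $\varepsilon$, Fano's inequality bounds both $\mathrm H[V_1|V']$ and $\mathrm H[V'|V_1]$ by $\eta/2$. Together with (3), this gives
$$\big|\mathrm I[Y;V^n]-\mathrm I[Y;V'^n]\big|\le n\eta$$
for every $n$ and every task. The first two claims follow from the case $n=1$. For the third, note also that redrawing $Y$ from $p(Y|X'^n)$ leaves the laws of $(Y,V'^n)$ and $(Y,Z)$ unchanged. ∎

### A.3 A linear certificate for $\Delta$

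For a law $\mu$ of $(X,U)$, let $\Phi(\mu):=\mathrm{KL}(\mu_XW\|P_V)-\mathrm{KL}(\mu_U\|P_U)$. If $\mu_y$ is the law of $(X,U)$ given $Y=y$, then
$$\mathrm I[Y;V]-\mathrm I[Y;U]=\mathbb E\,\Phi(\mu_Y).\tag{4}$$

**Lemma 10.** *Let $X,V,U$ be finite-valued with $P_{XU}>0$. There is a function $c(x,u)$ with $\mathbb E\,c(X,U)=\Delta(U)$ such that, for every $n$ and every law $\mu$ of $(X^n,U^n)$,*
$$\mathrm{KL}(\mu_{X^n}W\|P_V^n)-\mathrm{KL}(\mu_{U^n}\|P_U^n)\le\mathbb E_\mu\sum_ic(X_i,U_i).\tag{5}$$

*Proof.* Choosing $Y$ amounts to writing $P_{XU}$ as a finite mixture. By (4), $\Delta(U)$ is therefore the upper concave envelope of $\Phi$ at $P_{XU}$. This point is interior to the simplex, so the envelope has a supporting affine function $\mu\mapsto\mathbb E_\mu c$ there. This proves the case $n=1$.

For general $n$, work under $\mu$ and put $T_i=(V_1,\dots,V_{i-1},U_{i+1},\dots,U_n)$. Telescoping gives
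$$\mathrm H[U^n]-\mathrm H[V^n]=\sum_i\big(\mathrm H[U_i|T_i]-\mathrm H[V_i|T_i]\big).$$
Given $T_i$, the variable $V_i$ is still drawn from $W_{X_i}$. Adding $\sum_i\mathbb E_\mu[\log P_U(U_i)-\log P_V(V_i)]$ to both sides shows that the left side of (5) equals $\sum_i\mathbb E\,\Phi(\mu_{X_iU_i|T_i})$. Apply the case $n=1$ to each term. ∎

## B Proofs: lower bounds and lossless prediction

**Proof of Proposition 1.** Write $M=M(X)$. By (1), $\mathrm I[Y;A(X)]=\mathrm I[Y;M]$ for every task. Also $\mathrm I[Y;M]-\mathrm I[Y;Z]\le\mathrm I[Y;M|Z]\le\mathrm H[M|Z]$. Finite truncations of $M$ approach equality. ∎

**Proof of Theorem 2, part 1.** Let $Z=f(X^n)$ and $\eta>0$. For $i=1,\dots,n$, set $U_i=(Z,Y^{i-1})$. Draw $Y_i$ from $(X_i,U_i)$, with fresh randomness, so that
$$\mathrm I[Y_i;V_i]-\mathrm I[Y_i;U_i]\ge\Delta(U_i)-\eta.$$
Because $Z$ is a function of $X^n$, the label $Y^n$ is a task. This is the only use of determinism.

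The $V_i$ are independent, so $\mathrm I[Y^n;V^n]\ge\sum_i\mathrm I[Y_i;V_i]$. The chain rule gives $\mathrm I[Y^n;Z]=\sum_i\mathrm I[Y_i;Z|Y^{i-1}]\le\sum_i\mathrm I[Y_i;U_i]$. Hence
$$\mathrm D_A[Z]\ge\sum_i\delta^*\big(\mathrm I[X_i;U_i]\big)-n\eta.$$
Since $Y^{i-1}$ is generated from $(Z,X^{i-1})$,
$$\sum_i\mathrm I[X_i;U_i]\le\sum_i\mathrm I[X_i;Z,X^{i-1}]=\mathrm I[X^n;Z]\le nR.$$
Convexity and monotonicity of $\delta^*$ finish the proof. ∎

**Proof of the lower bound in Theorem 4.** Take $Y$ constant or a fine quantization of $X^n$. ∎

**Proof of Corollary 3.** Since $V\perp X\mid S$, Lemma 8 gives $\Delta(S)=0$. So the infimum is at most $\mathrm H[S]$.

For the reverse inequality, fix any $U$ and a measurable set $B$, and let $g=W_X(B)$. Define the *residual task* $Y\in\{\pm1\}$ by
$$\mathbb E[Y|X,U]=g-\mathbb E[g|U].$$
It is a fair coin independent of $U$. The event that $Y=2\cdot\mathbb 1_B(V)-1$ has probability $\frac12+\mathbb E\operatorname{Var}(g|U)$, against $\frac12$ under the product of the marginals. Pinsker's inequality gives
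$$\Delta(U)\ge2\big(\mathbb E\operatorname{Var}(g|U)\big)^2.\tag{6}$$

Identify $S$ with $(W_X(B_l))_l\in[0,1]^{\mathbb N}$, where the $B_l$ form a countable generating algebra. If $\delta^*(R)=0$, choose $U_j$ with $\mathrm I[X;U_j]\le R$ and $\Delta(U_j)\to0$. By (6), $\hat S_j=\mathbb E[S|U_j]$ tends to $S$ in probability. Lower semicontinuity gives
$$\mathrm H[S]=\mathrm I[S;S]\le\liminf_j\mathrm I[S;\hat S_j]\le R.$$
Finally, $I_A=\mathrm I[S;V]$ is finite, and it equals $\mathrm H[S]$ exactly when $S$ is a function of $V$. ∎

## C Proofs: constructing the encoders

In view of Lemma 9, we work with finite $X$ and $V$, and with $W_x(v)\ge e^{-L}$ for some $L\ge1$. Put $t=2L\sqrt n$.

### C.1 Containers

Let $Q$ be a nonzero nonnegative combination of the laws $W_{\mathbf x}$. Changing one coordinate of $\mathbf v$ changes $\log Q(\mathbf v)$ by at most $L$. McDiarmid's inequality therefore shows that, under $W_{\mathbf x}$,
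$$\text{each tail of }\log(W_{\mathbf x}/Q)\text{ at distance }z\text{ from its mean has probability at most }e^{-z^2/(2nL^2)}.\tag{7}$$
For $z=t$ this is less than $\frac14$.

For a nonempty sequence $\sigma=(\mathbf x_1,\dots,\mathbf x_N)$ of inputs, with length $|\sigma|=N$, define its *container* by
$$C_\sigma:=\big\{\mathbf x:\ \mathbb E_{W_{\mathbf x}}\log(W_{\mathbf x}/Q_\sigma)\le t\big\},\qquad Q_\sigma:=\sum_{j=1}^NW_{\mathbf x_j}.$$

**Lemma 11.** *Let $q$ be a mixture of the laws $W_{\mathbf x}$ and let $\rho\ge0$. The ball $\{\mathbf x:\mathrm{KL}(W_{\mathbf x}\|q)\le\rho\}$ lies in some $C_\sigma$ with $|\sigma|\le7nLe^{\rho+t}$.*

*Proof.* Start from any $\mathbf x_1$. While some point of the ball lies outside the current container, append it. Write $Q_j$ for the sum after $j$ points, and put $B_j=\{\mathbf v:W_{\mathbf x_j}(\mathbf v)>Q_{j-1}(\mathbf v)\}$ for $j\ge2$.

By (7), both $B_j$ and $\{W_{\mathbf x_j}\le e^{\rho+t}q\}$ have probability at least $\frac34$ under $W_{\mathbf x_j}$. Hence $q(B_j)\ge\frac12e^{-\rho-t}$.

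Whenever $\mathbf v\in B_j$, we have $e^{-nL}\le Q_{j-1}(\mathbf v)<1$ and $Q_j(\mathbf v)>2Q_{j-1}(\mathbf v)$. So each $\mathbf v$ lies in at most $1+nL/\log2\le3nL$ of the sets $B_j$. Thus $\sum_jq(B_j)\le3nL$, and the process stops with at most $1+6nLe^{\rho+t}$ points. ∎

The next lemma replaces the supremum over tasks by a condition on containers.

**Lemma 12.** *Let $Z$ take values in $\{0,\dots,m\}$ and let $B\ge1$. Suppose that each $\sigma$ has a list $\mathcal L_\sigma$ of at most $4B|\sigma|$ values such that $\mathbb P(Z\notin\mathcal L_\sigma|X^n=\mathbf x)\le\varepsilon$ for all $\mathbf x\in C_\sigma$. Then*
$$\mathrm D_A[Z]\le nI_A-\mathrm H[Z]+\log B+\varepsilon\log(m+1)+O(\sqrt n),$$
*where the implied constant depends only on $L$.*

*Proof.* Fix a task $Y$, and let $q_y$ be the law of $V^n$ given $Y=y$. Put $K=\lceil\mathrm{KL}(W_{X^n}\|q_Y)\rceil$. This takes at most $nL+2$ values, and
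$$\mathbb EK\le\mathrm I[X^n;V^n|Y]+1=nI_A-\mathrm I[Y;V^n]+1.$$
Lemma 11 gives a sequence $\sigma=\sigma(Y,K)$ with $X^n\in C_\sigma$ and $|\sigma|\le7nLe^{K+t}$. Since $Z\perp Y\mid X^n$, we have $\mathbb P(Z\notin\mathcal L_\sigma)\le\varepsilon$.

Describe $Z$ by first giving $K$, and then saying whether $Z\in\mathcal L_\sigma$. This yields
$$\mathrm H[Z|Y]\le\log(nL+2)+\log2+\log(28nLB)+t+\mathbb EK+\varepsilon\log(m+1).$$
Substitute the bound on $\mathbb EK$ and use $\mathrm I[Y;Z]=\mathrm H[Z]-\mathrm H[Z|Y]$. ∎

**Lemma 13.** *Fix $\theta>0$ and let $B\ge e^{n\theta}$. Draw $m$ i.i.d. codewords. Suppose that for each $\sigma$ a codeword falls in a fixed set $G_\sigma$ with probability at most $B|\sigma|/m$. With probability tending to one, every $G_\sigma$ receives at most $3B|\sigma|$ codewords.*

*Proof.* The count $N_\sigma$ satisfies $\mathbb Ee^{N_\sigma}\le e^{(e-1)B|\sigma|}$, so $\mathbb P(N_\sigma>3B|\sigma|)\le e^{-B|\sigma|}$. The sum over all $\sigma$ is $\sum_{N\ge1}(|\mathcal X|^ne^{-B})^N\to0$. ∎

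### C.2 Theorem 2, part 2

For $R=0$, use a constant encoder. For $R>0$, the convex function $\delta^*$ is continuous at $R$. By Lemma 9, it then suffices to achieve distortion $n(\Delta+5\theta)+o(n)$ in the following situation:

- $U$ is finite-valued with $P_{XU}>0$, and $\Delta=\Delta(U)$;
- $R_U:=\mathrm I[X;U]<R$;
- $\theta>0$ is arbitrary subject to $R_U+2\theta<R$.

**The encoder.** Take $c$ from Lemma 10, and let $\imath(\mathbf x;\mathbf u)=\log\frac{P_{XU}^n(\mathbf x,\mathbf u)}{P_X^n(\mathbf x)P_U^n(\mathbf u)}$. Call $(\mathbf x,\mathbf u)$ *good* if
$$\sum_ic(x_i,u_i)\le n(\Delta+\theta),\qquad|\imath(\mathbf x;\mathbf u)-nR_U|\le n\theta,\qquad\mathrm{KL}(W_{\mathbf x}\|P_V^n)\ge n(I_A-\theta).$$
By the law of large numbers, good pairs have $P_{XU}^n$-probability tending to one. Draw $m=\lceil e^{n(R_U+2\theta)}\rceil$ codewords $\mathbf u_j$ independently from $P_U^n$. Let $Z$ be the first $j$ for which $(X^n,\mathbf u_j)$ is good, or $0$ if there is none.

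**Its entropy.** A codeword is good for $\mathbf x$ with probability at least $e^{-n(R_U+\theta)}P_{XU}^n(\text{good}\,|\,\mathbf x)$. So $\mathbb P(Z=0)\to0$ on average over codebooks. For any codebook and any $j\ge1$, Markov's inequality applied to $e^{\imath(X^n;\mathbf u_j)}$ gives $\mathbb P(Z=j)\le e^{-n(R_U-\theta)}$. Hence, with probability tending to one over the codebook,
$$\mathrm H[Z]\ge n(R_U-\theta)-o(n).\tag{8}$$

**The lists.** Let $G_\sigma$ be the set of $\mathbf u$ that form a good pair with some $\mathbf x\in C_\sigma$, and suppose it is nonempty. Define $\mu$ by drawing $\mathbf u$ from $P_U^n(\cdot\,|G_\sigma)$ and taking $\mathbf x$ to be such a partner. Since $Q_\sigma/|\sigma|$ is a probability distribution,
$$\mathrm{KL}(\mu_{X^n}W\|P_V^n)\ge\mathbb E_\mu\mathbb E_{W_{\mathbf x}}\log\frac{Q_\sigma}{|\sigma|P_V^n}\ge n(I_A-\theta)-t-\log|\sigma|.$$
Also $\mathrm{KL}(\mu_{U^n}\|P_U^n)=-\log P_U^n(G_\sigma)$. So (5) gives
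$$P_U^n(G_\sigma)\le B|\sigma|/m,\qquad B:=m\,e^{t+n(\Delta-I_A+2\theta)}.$$
By Lemma 8, $\Delta\ge I_A-R_U$, so $B\ge e^{4n\theta}$ and Lemma 13 applies. Fix a codebook that satisfies its conclusion and (8).

The lists $\mathcal L_\sigma=\{0\}\cup\{j:\mathbf u_j\in G_\sigma\}$ satisfy Lemma 12 with $\varepsilon=0$. Therefore
$$\mathrm D_A[Z]\le nI_A-n(R_U-\theta)+n(R_U+2\theta)+n(\Delta-I_A+2\theta)+o(n)=n(\Delta+5\theta)+o(n).\qquad∎$$

### C.3 Theorem 4, upper bound

The case $R=0$ is again trivial. If $I_A\ge R>0$, replace $V$ by a uniform symbol with a probability that lowers $I_A$ to just below $R$. By (3), this changes the distortion by at most $n$ times the decrease in $I_A$. So we may assume $I_A<R$, and we must make the distortion per coordinate arbitrarily small.

Fix $0<\theta<R-I_A$. Put $\beta=\theta^2/(2L^2)$, and choose integers
$$r>2\log|\mathcal X|/\beta,\qquad k\ge r(I_A+\theta)/\theta.$$
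Neither depends on $n$.

**The encoder.** Let $\imath(\mathbf x;\mathbf v)=\log(W_{\mathbf x}(\mathbf v)/P_V^n(\mathbf v))$ and $T_{\mathbf x}=\{\mathbf v:|\imath(\mathbf x;\mathbf v)-nI_A|\le n\theta\}$. Draw $m=\lceil ne^{n(I_A+\theta)}\rceil$ codewords $\mathbf v_j$ independently from $P_V^n$. Given these, join each $\mathbf x$ to each $j$ independently with probability $e^{\imath(\mathbf x;\mathbf v_j)-n(I_A+\theta)}\mathbb 1\{\mathbf v_j\in T_{\mathbf x}\}$. For every set $F$,
$$\mathbb P(\mathbf x\text{ is joined to }j,\ \mathbf v_j\in F)=e^{-n(I_A+\theta)}\,W_{\mathbf x}(F\cap T_{\mathbf x}).\tag{9}$$
Such events are independent for distinct $j$. Let $Z$ be the $J$-th neighbor of $X^n$ if it has at least $k$ neighbors, and $0$ otherwise.

**Its entropy.** The degree of $\mathbf x$ is binomial with mean at least $nW_{\mathbf x}(T_{\mathbf x})$, and $W_{X^n}(T_{X^n})\to1$ in probability. So $\mathbb P(Z=0)\to0$ on average. The argument for (8) gives $\mathrm H[Z]\ge n(I_A-\theta)-o(n)$ with probability tending to one.

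**The lists.** Put
$$G_\sigma=\big\{\mathbf v:Q_\sigma(\mathbf v)\ge e^{n(I_A-2\theta)-t}P_V^n(\mathbf v)\big\},\qquad B=m\,e^{t-n(I_A-2\theta)}\ge e^{3n\theta}.$$
Markov's inequality gives $P_V^n(G_\sigma)\le B|\sigma|/m$, so Lemma 13 applies. On $T_{\mathbf x}\setminus G_\sigma$ we have $\log(W_{\mathbf x}/Q_\sigma)>t+n\theta$. By (7),
$$W_{\mathbf x}(T_{\mathbf x}\setminus G_\sigma)\le e^{-\beta n}\qquad\text{for all }\mathbf x\in C_\sigma.\tag{10}$$

It remains to control neighbors outside $G_\sigma$. A *$\sigma$-star* consists of a center $\mathbf x\in C_\sigma$ and $r$ distinct neighbors $j$ with $\mathbf v_j\notin G_\sigma$, called leaves. By (9) and (10), the probability that there are $|\sigma|$ such stars with disjoint sets of leaves is at most
$$\Big(|\mathcal X|^n\big(me^{-n(I_A+\theta)}e^{-\beta n}\big)^r\Big)^{|\sigma|}\le\Big(|\mathcal X|^n(2n)^re^{-r\beta n}\Big)^{|\sigma|}.$$
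Here centers may repeat. The sum over all $\sigma$ is at most $\sum_{N\ge1}\big(|\mathcal X|^{2n}(2n)^re^{-r\beta n}\big)^N$, which tends to zero by the choice of $r$.

Fix a graph with no such family of stars that also satisfies the entropy bound and the conclusion of Lemma 13. For each $\sigma$, take a maximal family of $\sigma$-stars with disjoint leaves. Let $\mathcal L_\sigma$ consist of $0$, these leaves, and all $j$ with $\mathbf v_j\in G_\sigma$. Its size is at most $1+r|\sigma|+3B|\sigma|\le4B|\sigma|$ for large $n$.

By maximality, each $\mathbf x\in C_\sigma$ has fewer than $r$ neighbors outside $\mathcal L_\sigma$. Lemma 12 with $\varepsilon=r/k$ gives
$$\mathrm D_A[Z]\le n\theta+3n\theta+\tfrac rk\,n(I_A+\theta)+o(n)\le5n\theta+o(n).\qquad∎$$

## D Proofs: exact curves

### D.1 Proposition 5

For the upper bound, use (2) with a jointly Gaussian $U$ such that $\operatorname{Var}(X|U)=e^{-2R}$.

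For the lower bound, take $U$ as in Lemma 9(1) and put $\omega=e^{-\mathrm I[X;U]}\ge e^{-R}$. Each conditional density $p(x|u)$ lies between two positive multiples of the normal density. Matching quantiles gives $X=T_U(G)$, where $G$ is standard normal and independent of $U$, and each $T_u$ is increasing and locally bi-Lipschitz.

Write $h$ for differential entropy. A change of variables gives $h(X|U)=h(G)+\mathbb E\log T_U'(G)$, so $\mathbb E\log T_U'(G)=\log\omega$.

Let $Y=X+\lambda G$ with $\lambda=1/(\gamma\omega)$. This is a function of $(X,U)$. By convexity of $z\mapsto\log(e^z+\lambda)$,
$$h(Y|U)=h(G)+\mathbb E\log\big(T_U'(G)+\lambda\big)\ge h(G)+\log(\omega+\lambda).$$
The difference $Y-V$ is normal with variance $\lambda^2+1/\gamma$, so $h(Y|V)\le h(G)+\frac12\log(\lambda^2+1/\gamma)$. Therefore
$$\mathrm I[Y;V]-\mathrm I[Y;U]\ge\frac12\log\frac{(\omega+\lambda)^2}{\lambda^2+1/\gamma}=\frac12\log(1+\gamma\omega^2).$$
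Finite quantizations of $Y$ approach $\mathrm I[Y;V]$ and do not increase $\mathrm I[Y;U]$. ∎

### D.2 Theorem 6

We use two identities for a nonzero nonnegative vector $w$:
$$\mathbb E\max_xw_x\xi_x=\Gamma(1-s)\|w\|_{1/s},\qquad\log\|w\|_{1/s}=\max_p\Big(\sum_xp_x\log w_x+s\mathrm H(p)\Big).\tag{11}$$
The first holds because $\min_xE_x/w_x^{1/s}$ is exponential with rate $\sum_xw_x^{1/s}$. The second is Gibbs' variational principle.

**Step 1: the lower bound.** By Lemma 9(1), we may take $U$ finite with $P_{XU}>0$. Take $c$ from Lemma 10 and put $w_u(x)=P_U(u)e^{-c(x,u)}$. We claim that, for every positive $a$,
$$\Sigma:=\sum_u\max_xa_xw_u(x)\le\Psi(a).\tag{12}$$
Let $x(u)$ attain the maximum, and let $\mu$ give mass $a_{x(u)}w_u(x(u))/\Sigma$ to $(x(u),u)$. By (5) with $n=1$,
$$\log\Sigma=\mathbb E_\mu[\log a_X-c]-\mathrm{KL}(\mu_U\|P_U)\le\mathbb E_\mu\log a_X-\mathrm{KL}(\mu_XW\|P_V)\le\log\Psi(a).$$

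Now put $a=b\xi$ in (12) and take expectations. By (11) and Jensen's inequality,
$$\log\frac{\mathbb E\Psi(b\xi)}{\Gamma(1-s)}\ge\log\sum_u\|bw_u\|_{1/s}\ge\mathbb E\log\frac{\|bw_U\|_{1/s}}{P_U(U)}\ge\mathbb E\log b_X-\Delta(U)+s\mathrm H[X|U].$$
Hence $\Delta(U)+s\mathrm I[X;U]\ge\Lambda(s)$, which proves the inequality in the theorem.

**Step 2: a sufficient condition for equality.** Suppose that some integrable nonnegative random vector $\zeta$ satisfies
$$\Psi(a)=\mathbb E\max_xa_x\zeta_x\qquad\text{for all positive }a.\tag{13}$$
Since $\Psi(a)\ge a_xe^{-\mathrm{KL}(W_x\|P_V)}$, letting the other entries of $a$ tend to zero gives
$$\mathbb E\zeta_x\ge e^{-\mathrm{KL}(W_x\|P_V)}>0.\tag{14}$$
Put $C(b)=\mathbb E\|b\zeta\|_{1/s}$. By (11), this equals $\mathbb E\Psi(b\xi)/\Gamma(1-s)$. The function $\mathbb E\log b_X-\log C(b)$ is continuous and scale invariant. By (14), it tends to $-\infty$ as $\min b/\max b\to0$. So it has a maximizer $b$.

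Define $U$, with values in the range of $\zeta$, by
$$P_U(du)=\frac{\|bu\|_{1/s}}{C(b)}\,\mathbb P(\zeta\in du),\qquad p(x|u)=\Big(\frac{b_xu_x}{\|bu\|_{1/s}}\Big)^{1/s}.$$
The resulting probability of $x$ is $\partial\log C/\partial\log b_x$. This equals $P_X(x)$ by optimality of $b$, so the marginal is correct.

Put $c(x,u)=\log\big(b_x/C(b)\big)-s\log p(x|u)$. Then $e^{-c(x,u)}P_U(du)=u_x\,\mathbb P(\zeta\in du)$. Let $\mu$ be the law of $(X,U)$ given a value of some $Y$. Donsker–Varadhan and (13) give
$$\mathbb E_\mu[\log a_X-c]-\mathrm{KL}(\mu_U\|P_U)\le\log\Psi(a).$$
For a positive distribution $q$ on the values of $V$, let $a^q_x=\exp\mathbb E_{W_x}\log(q/P_V)$. For every $\nu$,
$$\mathrm{KL}(\nu W\|P_V)=\sup_q\sum_x\nu_x\log a_x^q,\tag{15}$$
and in particular $\Psi(a^q)\le1$. Taking $a=a^q$ and the supremum over $q$ shows that $\Phi(\mu)\le\mathbb E_\mu c$. By (4), $\Delta(U)\le\mathbb Ec(X,U)$, that is,
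$$\Delta(U)+s\mathrm I[X;U]\le s\mathrm H[X]+\mathbb E\log b_X-\log C(b).\tag{16}$$
The right side is $\Lambda(s)$. With Step 1, we get $\Lambda(s)=\inf_R(\delta^*(R)+sR)$ for $0<s<1$.

By Lemma 8, $\delta^*$ has at every $R$ a supporting line of slope $-s$ for some $s\in[0,1]$. The infimum above is concave in $s$, so omitting the endpoints $s=0,1$ does not change the supremum in the theorem. Hence equality holds whenever (13) does.

**Step 3: masking.** Here $\mathrm{KL}(\nu W\|P_V)=\kappa\,\mathrm{KL}(\nu\|P_X)$, so $\Psi(a)=\big(\sum_xP_X(x)a_x^{1/\kappa}\big)^\kappa$. By (11), condition (13) holds with $\zeta_x=(P_X(x)/E'_x)^\kappa/\Gamma(1-\kappa)$, for independent standard exponentials $E_x'$.

**Step 4: binary inputs.** The function $\Psi$ is homogeneous of degree one and nondecreasing. By (15) and the minimax theorem, $\Psi(a)=\inf_q\max_xa_x/a_x^q$. Each $a_x^q$ is a weighted geometric mean, and so is concave in $q$. Hence $\{\Psi<1\}=\{a:a<a^q\text{ for some }q\}$ is convex, and therefore $\Psi$ is convex.

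For $\mathcal X=\{0,1\}$, let $\phi(z)=\Psi(1,z)$. It is convex and nondecreasing, and $\phi(z)/z$ is nonincreasing. So its second derivative is a finite measure $\phi''$ on $(0,\infty)$, and
$$\alpha:=\phi(0+)-\int z\,\phi''(dz)=\lim_{z\to\infty}\big(\phi(z)-z\phi'(z)\big)\ge0.$$
Integrating twice gives
$$\Psi(a_0,a_1)=\alpha a_0+\phi'(0+)a_1+\int\max(za_0,a_1)\,\phi''(dz).$$
This is an integral of $\max(a_0u_0,a_1u_1)$ against a finite measure on nonnegative vectors $u$. Rescaling it to a probability measure gives (13). ∎

### D.3 Corollary 7

The function $\mathbb E\log b_X-\log C(b)$ is symmetric and concave in $\log b$, so a constant $b$ is optimal. This gives the stated formula, and also
$$\Lambda(s)=s\log d-\log\mathbb E\|\zeta\|_{1/s}.$$

**Critical rate.** The last expression extends to $s=1$, with value $\kappa\log d=I_A$. The construction leading to (16) is also valid at $s=1$. It gives a variable $U$ with $\Delta(U)+\mathrm I[X;U]\le I_A$. Put $R_c=\mathrm I[X;U]$, which is positive because the posterior $U/\|U\|_1$ is not constant. By (2) and convexity, $\delta^*(R)=I_A-R$ on $[0,R_c]$.

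The derivative of $\log\|u\|_{1/s}$ in $s$ is the entropy of $p(\cdot|u)$. Dominated convergence then gives $\Lambda'(1-)=\log d-\mathrm H[X|U]=R_c$. If $\delta^*(R)=I_A-R$, then $\Lambda(s)-sR\le\Lambda(1)-R$ for all $s<1$. Letting $s\uparrow1$ shows that $R\le R_c$.

Now take $d=2$ and $\kappa=\frac12$. Given $X=0$, the law of $U$ is that of $\zeta$ tilted by $\zeta_0$. Under this tilt $E_0'$ is $\mathrm{Gamma}(\frac12)$, so $\zeta_1/\zeta_0$ has distribution function $z/\sqrt{1+z^2}$. Hence
$$\mathrm H[X|U]=\int_0^\infty\frac{\log(1+z)}{(1+z^2)^{3/2}}\,dz=\sqrt2\log(1+\sqrt2)-\log2,$$
which gives $R_c$. Write $(E_0,E_1)$ as a $\mathrm{Gamma}(2)$ variable times an independent uniform point of the simplex. This gives $\mathbb E(1/E_0+1/E_1)^{1/2}=\pi\,\Gamma(\frac32)$, and so $\Lambda(\frac12)=\log(4/\pi)$.

**Near the lossless rate.** The variables $G_x=-\log E_x$ have variance $\pi^2/6$ and finite exponential moments near zero. Let $\bar G$ and $\hat v$ be their empirical mean and variance over the $d$ symbols. Then
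$$\kappa\log\Big(\tfrac1d\sum_xe^{sG_x/\kappa}\Big)=s\bar G+\frac{s^2\hat v}{2\kappa}+O\big(s^3\max_x|G_x|^3\big),$$
where $\operatorname{Var}\bar G=\pi^2/(6d)$ and $\mathbb E\hat v=(1-1/d)\pi^2/6$. Since $\Gamma(1-s)=\mathbb Ee^{sG_x}$, the terms linear in $s$ cancel in $g(s):=s\log d-\Lambda(s)$, leaving
$$g(s)=\frac{\pi^2s^2}{12}\Big(\frac1d+\frac{1-1/d}{\kappa}-1\Big)+O(s^3)=\frac{\pi^2\tau}{12}s^2+O(s^3).$$
By Theorem 6, $\delta^*(\log d-\varepsilon)=\sup_s(s\varepsilon-g(s))$. The function $g$ is convex, so only $s=O(\varepsilon)$ contributes. The supremum is therefore $3\varepsilon^2/(\pi^2\tau)+O(\varepsilon^3)$. ∎
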